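# Revenue-Driven Online Task Offloading With Known Base Stations: Hard Networks of Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—In revenue-driven online task offloading (ROTO), a task can use only the edge nodes covered by its base station, and the provider knows the coverage map in advance. We study how much this knowledge is worth. With identical nodes and identical one-slot tasks, a $1-1/e$ fraction of the optimal revenue is achievable without the map. The classical proof that this is optimal needs exponentially many stations, so with $q$ known stations it leaves room for a gain of order $1/\ln q$. We construct networks with at most $q$ stations and $q$ nodes on which no randomized algorithm gains more than $\exp(-\Omega(\sqrt{\ln q\,\ln\ln q}))$. Coverage sets are allowed to be arbitrary, and ours come from Nisan–Wigderson designs. We also prove that the number of stations is optimal, up to the constant in the exponent, among tight *retirement inputs*, a class containing both the classical hard input and ours. We do not give a matching algorithm for arbitrary inputs.

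---

## 1 INTRODUCTION

In mobile edge computing, a user sends a task to a base station, which forwards it to an edge node within its range. Ma *et al.* [1] formulated the resulting revenue maximization problem, ROTO. They state a competitive ratio of $2(1+\xi)\ln(d+1)$, where $d$ is the largest number of process slots of a node and $\xi$ bounds the price variation. Their provider has access to the base station information. It therefore knows which sets of nodes a future task might reach, although it does not know where the demand will appear.

To see how far such a guarantee can be improved, consider identical nodes and identical one-slot tasks. ROTO then becomes online bipartite matching, where RANKING earns a $1-1/e$ fraction of the optimum and no algorithm does better in general [2].

However, this impossibility result says little about a known network of moderate size. The hard input of [2] shrinks a set of $m$ nodes in a secret random order and gives the bound $1-1/e+O(1/m)$ [3]. To present it on a known network, all $2^m-1$ nonempty subsets must be installed as base stations. With $q$ stations, the bound is only $1-1/e+O(1/\ln q)$. To our knowledge, no better dependence on $q$ has been published.

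We show that far fewer stations suffice. The difficulty is that a station must avoid every node that the adversary has already abandoned, and there are exponentially many possible histories. We arrange the nodes so that each station is affected by only a few past events, while the next event remains unpredictable.

We make three contributions.

- We construct networks with at most $q$ stations and $q$ identical nodes on which no online algorithm guarantees more than $1-1/e+\exp(-\Omega(\sqrt{\ln q\ln\ln q}))$ of the optimum (Theorem 1). In particular, the map does not ensure a gain of $1/(\ln q)^C$ for any constant $C$. The coverage sets are not required to be geometric.
- For prices in a fixed range $[1,1+\xi]$, we obtain the same error term over the corresponding price-dependent constant (Theorem 2).
- We prove that the least number of stations supporting an $\eta$-tight retirement input (Definitions 1 and 2) is $\exp(\Theta(\ln^2(1/\eta)/\ln\ln(1/\eta)))$ (Theorem 3). Our construction is thus optimal within this class.

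Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the construction, Section 5 proves its optimality among retirement inputs, and Section 6 concludes.

## 2 RELATED WORK

The constant $1-1/e$ is optimal for online matching [2] and for budgeted allocation with small bids [4]. Ma and Simchi-Levi [5] found the optimal constants for varying prices and large capacities.

Additional structure sometimes helps. Buchbinder *et al.* [6] beat $1-1/e$ for small requests with a bounded number of neighbors. Feng and Niazadeh [7] showed that the optimal fractional guarantee with $r$ batches is $1-(1-1/r)^r$. Our Lemma 1 is a version of their upper bound and that of [2]. Feldman *et al.* [8] beat $1-1/e$ when requests are drawn independently from a known distribution over types. In our setting the types are known, but their frequencies and order are adversarial. On the negative side, Feng *et al.* [9] showed that the $1-1/e$ barrier persists when neighborhoods are intervals. We ask instead how many different neighborhoods the barrier needs.

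Our main tool comes from pseudorandomness. Nisan and Wigderson [10] used sets with small intersections so that, once all coordinates outside one set are fixed, the other sets have few possible values. We use this idea through the *weak designs* of Raz, Reingold and Vadhan [11], and Lemma 2 is their construction. Product node sets with nearly orthogonal directions also appear in Kapralov's streaming lower bound for matching [12], which limits the algorithm's memory rather than the number of neighborhoods.

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Edge Node and Base Station Model

A *network* has $m$ edge nodes and $q$ base stations. Node $j$ has capacity $B_j>0$ and $V_j$ process slots. Station $a$ covers an arbitrary set $N(a)$ of nodes. We write $B(A)$ for the capacity of a set $A$ of nodes, and $B$ for the total capacity.

### 3.2 Computation Task Model

Tasks arrive one at a time. Task $i$ appears at a station $a$ with demand $b_i$ and price $\alpha_i$. It must be rejected or assigned irrevocably to a node of $N(a)$, which earns $\alpha_ib_i$. Node $j$ can hold at most $V_j$ tasks, with total demand at most $B_j$. As in the integer program of [1], capacity is not released. Equivalently, all deadlines fall after the last arrival. Prices equal 1 except in Section 4.4.

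An instance is *uniform* if $B_j=1$, $V_j=d$ and $b_i=1/d$ throughout. Such instances meet the assumptions of [1]. One *unit of demand* then means $d$ tasks.

### 3.3 Problem Formulation

An online algorithm knows the network and may be randomized. It *guarantees* $\rho$ if its expected revenue is at least $\rho\cdot\mathrm{OPT}$ on every task sequence fixed in advance, where OPT is the offline optimum. The competitive ratio in the convention of [1] is $1/\rho$.

**Problem 1.** *By how much can the guarantee on uniform instances exceed $1-1/e$ on the worst network with $q$ stations?*

Our bounds hold even if the online algorithm may split tasks and ignore slot limits, while OPT may do neither.

## 4 DESIGN OF THE HARD NETWORK

We first isolate the property that makes an input hard (Section 4.1). We then realize it with few stations (Section 4.2), analyze it (Section 4.3), and add prices (Section 4.4).

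### 4.1 Retirement Inputs

**Definition 1.** *(Retirement Input) There are rounds $t=1,\dots,T+1$, with fixed rates $\varepsilon_1,\dots,\varepsilon_T\in(0,1)$ and $\varepsilon_{T+1}=1$. In round $t$, tasks arrive and then a random outcome $\omega_t$ is drawn from a finite set. The history $H_t=(\omega_1,\dots,\omega_t)$ determines a set $A_t\subseteq A_{t-1}$ of live nodes, where $A_0$ contains all nodes. The nodes of $A_{t-1}\setminus A_t$ retire in round $t$. We require:*

- *(R1) Given any $H_{t-1}$, each node of $A_{t-1}$ retires in round $t$ with probability $\varepsilon_t$.*
- *(R2) The tasks of round $t$ are determined by $H_{t-1}$. They arrive only at stations with $N(a)\subseteq A_{t-1}$, and their total demand is at most $\varepsilon_tB(A_{t-1})$.*

Different nodes may retire in a correlated way. We call round $T+1$ the *closing round*.

The input of [2] is a retirement input with $\varepsilon_t=1/(m-t+1)$. In each round, one unit of demand arrives at a station covering all live nodes, and then one uniformly random live node retires.

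**Lemma 1.** *Let $\varepsilon_1=\dots=\varepsilon_T=1/r$ and $u=(1-1/r)^T$. The expected revenue of every online algorithm is at most $(1-Tu/r)B$.*

**Proof.** For $t\le T$, let $x_t$ be the demand accepted in round $t$, and let $x_t^+$ be the part placed on nodes of $A_T$. The closing round earns at most the free capacity of $A_T$, so the revenue is at most

$$B(A_T)+\sum_{t\le T}(x_t-x_t^+).$$

The placement in round $t$ uses only nodes of $A_{t-1}$, and it depends only on $H_{t-1}$ and the algorithm's coins. By (R1), $E[x_t^+]=(1-1/r)^{T-t+1}E[x_t]$. By (R1) and (R2), $E[x_t]\le(1-1/r)^{t-1}B/r$. The expected revenue is therefore at most

$$uB+\frac Br\sum_{t\le T}\left((1-1/r)^{t-1}-u\right)=(1-Tu/r)B.\qquad\square$$

It remains to build, on a small network, a retirement input whose offline optimum is nearly $B$.

### 4.2 The Network and Its Input

#### 4.2.1 Preliminaries

Fix an integer $\ell\ge3$ and put

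$$r=2^\ell,\qquad L=3\ell,\qquad g=\lceil 2L/\ln L\rceil.$$

Let $U$ be an array of coordinates with $L$ rows and $g$ columns.

**Lemma 2 ([11]).** *There are sets $S_1,\dots,S_{r-1}\subseteq U$ of size $L$ such that, for every $t$,*

$$\sum_{s<t}2^{|S_s\cap S_t|}\le r\sqrt L.\tag{1}$$

**Proof.** Each set takes one coordinate from every row. Given the earlier sets, choose the coordinates of $S_t$ independently and uniformly. For each $s<t$,

$$E\big[2^{|S_s\cap S_t|}\big]=(1+1/g)^L\le e^{L/g}\le\sqrt L.$$

Hence some choice of $S_t$ satisfies (1). □

#### 4.2.2 The Construction

*Nodes.* There is one node of capacity 1 for each $x\in\{0,1\}^U$, so $m=2^{Lg}$.

A *$t$-block* is a set of nodes obtained by fixing all coordinates outside $S_t$. The $t$-blocks partition the nodes, and each has $2^L=r^3$ nodes.

A *mark* is a pair $(s,v)$ with $1\le s<r$ and $v\in\{0,1\}^{S_s}$. It *hits* node $x$ if the restriction of $x$ to $S_s$ equals $v$.

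*Stations.* Every node has a private station that covers only that node. In addition, there is a station $(t,Z,M)$ for every $t<r$, every $t$-block $Z$, and every set $M$ of at most $2g$ marks. It covers the nodes of $Z$ that no mark of $M$ hits.

There are fewer than $2^{2L}$ marks, so there are at most $2^{4Lg}$ choices of $M$. There are at most $m$ pairs $(t,Z)$. The number of stations is thus at most

$$m+m\,2^{4Lg}\le2^{5Lg+1}=\exp\big(\Theta(\ell^2/\ln\ell)\big).\tag{2}$$

*Input.* Fix $T\le r-1$. Each round $t\le T$ has two steps.

1. For each $t$-block $Z$, let $M_t(Z)$ be the set of marks fired in earlier rounds that hit some node of $Z$. Call $Z$ *regular* if $|M_t(Z)|\le2g$. For each regular $Z$, send $\lfloor|Z\cap A_{t-1}|/r\rfloor$ units of demand to station $(t,Z,M_t(Z))$.
2. *Fire* each mark $(t,v)$ independently with probability $1/r$. Every live node hit by a fired mark retires.

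In the closing round, one unit of demand arrives at the private station of each live node.

Exactly one mark of round $t$ hits any given node, so (R1) holds. Station $(t,Z,M_t(Z))$ covers exactly $Z\cap A_{t-1}$, so (R2) holds.

#### 4.2.3 Example

For a small illustration, take four coordinates with $S_1=\{1,2\}$ and $S_2=\{2,3\}$. Suppose round 1 fires only the mark $x_1x_2=01$. A 2-block fixes $x_1$ and $x_4$. Blocks with $x_1=1$ are untouched, so their stations need not record this mark. Blocks with $x_1=0$ record it and exclude their two nodes with $x_2=1$.

In the full construction up to about $r^3$ marks are expected to fire, but a block has to record at most $\sqrt L$ of them on average.

### 4.3 Competitive Analysis

**Lemma 3.** *There is an offline assignment that fills every node of $A_T$ with closing-round tasks and fills all but at most $2m/r$ of the other nodes in expectation.*

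**Proof.** Fix $t\le T$ and a $t$-block $Z$. A mark $(s,v)$ hits a node of $Z$ exactly when $v$ agrees with $Z$ on $S_s\setminus S_t$. Round $s$ has $2^{|S_s\cap S_t|}$ such marks. By (1), $|M_t(Z)|$ is binomial with mean at most $\sqrt L$. A union bound over sets of $2g$ marks gives

$$\Pr(Z\text{ is not regular})\le\left(\frac{e\sqrt L}{2g}\right)^{2g}\le\left(\frac{e\ln L}{4\sqrt L}\right)^{2g}\le L^{-g/2}\le e^{-L}\le\frac1r.$$

The third inequality uses $ey\le e^y$ with $y=(\ln L)/4$.

We assign the demand sent to $Z$ in round $t$ to the nodes of $Z$ that retire in round $t$, one unit per node, as far as possible. To count the retiring nodes left empty, condition on $H_{t-1}$ and let $\nu=|Z\cap A_{t-1}|\le r^3$. Distinct nodes of $Z$ differ on $S_t$, so the number $X$ of retiring nodes is binomial with parameters $\nu$ and $1/r$.

If $Z$ is regular, the expected number left empty is

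$$E\big[(X-\lfloor\nu/r\rfloor)^+\big]\le1+\tfrac12E|X-\nu/r|\le1+\tfrac12\sqrt{\nu/r}\le r.$$

If $Z$ is not regular, it is $E[X]\le r^2$, and this case has probability at most $1/r$.

Each pair $(t,Z)$ therefore leaves at most $2r$ nodes empty in expectation. There are at most $m/r^2$ pairs, for a total of $2m/r$. Finally, each node of $A_T$ takes the tasks of its private station. □

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $q$. On some network with at most $q$ stations and $q$ nodes, for every $d\ge1$, no online algorithm guarantees more than*

$$1-\frac1e+\exp\left(-c\sqrt{\ln q\,\ln\ln q}\right)$$

*on uniform instances.*

**Proof.** Take $T=r-1$. A guarantee $\rho$ holds on every sequence, so it also holds on average over our random input. Lemmas 1 and 3 give

$$\rho\le\frac{1-(1-1/r)^r}{1-2/r}\le1-\frac1e+\frac3r,$$

where we used $(1-1/r)^{r-1}\ge1/e$ and $r\ge8$.

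Choose the largest $\ell$ with $2^{5Lg+1}\le q$. By (2), $\ell=\Theta(\sqrt{\ln q\ln\ln q})$. Since $r=2^\ell$, the theorem follows. □

### 4.4 Varying Prices

Let $\theta=1+\xi$, and let $\rho_\xi\in(0,1)$ be the root of $\rho\ln\theta-\ln(1-\rho)=1$. This is the constant of [5] for prices in $[1,\theta]$, which is attainable without the map as capacities grow.

**Theorem 2.** *Fix $\xi>0$ and allow prices in $[1,1+\xi]$. On the networks of Theorem 1, for every $d\ge1$, no online algorithm guarantees more than $\rho_\xi+\exp(-\Omega(\sqrt{\ln q\ln\ln q}))$ on uniform instances.*

**Proof.** Put $\sigma=-\ln(1-\rho_\xi)\le1$ and $T=\lfloor\sigma(r-1)\rfloor$. We change only the closing round. Fix an integer $k\ge1$ and draw an independent $I\in\{0,\dots,k\}$ with $\Pr(I\ge i)=\theta^{-i/k}$. For $i=0,\dots,I$ in turn, send one unit of demand at price $\theta^{i/k}$ to the private station of every live node.

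Fix $H_T$ and the algorithm's coins, and let $z_i$ be the demand accepted from batch $i$ if that batch appears. The expected closing revenue is $\sum_iz_i\theta^{i/k}\Pr(I\ge i)=\sum_iz_i$, which is at most the free capacity of $A_T$. Hence the bound of Lemma 1 still holds.

The offline assignment uses the last batch, whose expected price is $1+k(1-\theta^{-1/k})$. This tends to $1+\ln\theta$ as $k\to\infty$. We have $T/r=\sigma+O(1/r)$ and $u=1-\rho_\xi+O(1/r)$. By Lemma 3, every guarantee is at most

$$\frac{1-Tu/r}{1-2/r+u\ln\theta}=\frac{1-\sigma(1-\rho_\xi)}{1+(1-\rho_\xi)\ln\theta}+O(1/r)=\rho_\xi+O(1/r),$$

where the last step uses $\sigma=1-\rho_\xi\ln\theta$. □

## 5 OPTIMALITY AMONG RETIREMENT INPUTS

The error in Theorem 1 has two sources: the retirement rate, and the capacity that OPT leaves unused. We now show that no retirement input can make both small with substantially fewer stations. Capacities, demands and coverage sets are arbitrary in this section, and we normalize $B=1$.

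Let $p_t=\varepsilon_t\prod_{s<t}(1-\varepsilon_s)$ be the probability that a node retires in round $t$, and let $\tau_t=\sum_{s\le t}p_s$. Round $t$ is *early* if $\tau_{t-1}<1/2$.

**Definition 2.** *(Tightness) A retirement input is $\eta$-tight if $E[\mathrm{OPT}]\ge1-\eta$ and $\varepsilon_t\le\eta$ in every early round.*

The input of [2] is $(2/m)$-tight, and the input in Theorem 1 is $(2/r)$-tight. For the rest of this section, fix an $\eta$-tight input with $\eta\le1/8$, and fix an optimal assignment for each complete history.

The proof plays two facts against each other. A station's demand is too small to fill many nodes that retire together. Yet a station remains usable only if its nodes would mostly have retired together in earlier rounds.

### 5.1 Prompt Placement

For an early round $s$, let $I_s=\{t\le s:\tau_s-\tau_t\le8\eta\}$. This is an interval of rounds ending at $s$, and $\sum_{t\in I_s}p_t\le9\eta$. Early rounds satisfy $\varepsilon_t\le2p_t$, so

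$$\sum_{t\text{ early}}\varepsilon_t\le2,\qquad\sum_{t\in I_s}\varepsilon_t\le18\eta.\tag{3}$$

Demand from round $t$ is placed *promptly* if its node retires in an early round $s$ with $t\in I_s$.

**Lemma 4.** *The expected demand that OPT places promptly is at least $1/4$.*

**Proof.** Let $z_{ts}$ be the expected demand of round $t$ placed on nodes that retire in round $s$. By (R2), $z_{ts}=0$ for $s<t$. The row and column sums satisfy $R_t\le p_t$ and $C_s\le p_s$, and the entries sum to at least $1-\eta$. Since $\sum_tp_t=1$,

$$\sum_{t,s}z_{ts}(\tau_s-\tau_t)=\sum_t\tau_t(C_t-R_t)\le\sum_t(p_t-R_t)\le\eta.$$

So the entries with $\tau_s-\tau_t>8\eta$ sum to at most $1/8$. The early rounds have $\sum p_s\ge1/2$, so their columns sum to at least $1/2-\eta\ge3/8$. Subtracting proves the lemma. □

Given $H_{s-1}$, we use the following notation.

- $P_s$ is the conditional law of $\omega_s$.
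- $K_s(j)$ is the set of outcomes that retire $j$ in round $s$, so $P_s(K_s(j))\le\varepsilon_s$.
- $K_s(a)=\bigcup_{j\in N(a)}K_s(j)$.
- For early $s$, $D_s(a)$ is the demand arriving at station $a$ during $I_s$.

For early $s$ and $w\in K_s(j)$, let $y_s(a,j,w)$ be the expected part of $D_s(a)$ that OPT places on $j$, given $H_{s-1}$ and $\omega_s=w$. Set it to zero for $w\notin K_s(j)$. It vanishes unless $j\in N(a)$, and

$$\sum_ay_s(a,j,w)\le B_j\mathbf 1[w\in K_s(j)],\qquad\sum_jy_s(a,j,w)\le D_s(a),\qquad\sum_aD_s(a)\le18\eta.\tag{4}$$

Along any complete history, define a measure on triples $(s,a,w)$ with $s$ early by

$$\mu_j(s,a,w)=P_s(w)\,y_s(a,j,w)/B_j.$$

Here $w$ ranges over all outcomes that were possible in round $s$, including those that did not occur. By (4), $\mu_j$ gives mass at most $\varepsilon_s$ to round $s$, so its total mass $|\mu_j|$ is at most 2. Lemma 4 states that

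$$E\Big[\sum_jB_j|\mu_j|\Big]\ge\frac14.\tag{5}$$

### 5.2 Bounded Exposure

Let $\kappa_s(a)=P_s(K_s(a))$ if $N(a)\subseteq A_{s-1}$, and let $\kappa_s(a)=0$ otherwise. Put $Q=1+\ln(100q)$.

**Lemma 5.** *With probability at least $0.99$, every station $a$ satisfies $\sum_s\kappa_s(a)\le Q$.*

**Proof.** Since $(1-\kappa)e^\kappa\le1$, the process

$$Y_t=\mathbf 1[N(a)\subseteq A_t]\exp\Big(\sum_{s\le t}\kappa_s(a)\Big)$$

is a nonnegative supermartingale with $Y_0=1$.

Suppose $\sum_s\kappa_s(a)>Q$, and consider the last $t$ with $N(a)\subseteq A_t$. Later rounds contribute at most 1 to the sum, so $Y_t>100q$. By the maximal inequality, this has probability at most $1/(100q)$. A union bound over the stations finishes the proof. □

### 5.3 Counting the Stations

**Lemma 6.** *Let $n\ge1$ be an integer with $720\,n(n+1)\eta\le1$. Put $\Lambda=40\,n(n+1)Q$ and $W_0=20^{-(n+1)}/40$. Then*

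$$q\ge\left(\frac{W_0}{18\eta}\right)^n\Lambda^{-n(n+1)/2}.$$

**Proof.** *Step 1: Fixing a history.* Since $\sum_jB_j|\mu_j|\le2$, inequality (5) and Lemma 5 yield a history on which $\sum_jB_j|\mu_j|\ge1/5$ and $\sum_s\kappa_s(a)\le Q$ for all $a$. Fix this history. The nodes with $|\mu_j|\ge1/10$ then have total capacity at least $1/20$.

*Step 2: Fixing $n+1$ rounds.* Call a sequence of triples $(s_k,a_k,w_k)$, $k=1,\dots,n+1$, *good* if for all $k\ne l$,

$$s_k\notin I_{s_l}\quad\text{and}\quad\kappa_{s_k}(a_l)\le\Lambda\varepsilon_{s_k}.$$

For a node with $|\mu_j|\ge1/10$, draw the triples independently from $\mu_j/|\mu_j|$. Each lies in round $s$ with probability at most $10\varepsilon_s$. Given triple $l$, triple $k$ violates the first condition with probability at most $180\eta$, by (3). It violates the second with probability at most $10Q/\Lambda$. Summing over the $n(n+1)$ ordered pairs, the sequence is good with probability at least $1/2$. Hence

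$$\sum_jB_j\sum_{\text{good}}\ \prod_k\mu_j(s_k,a_k,w_k)\ge\frac{10^{-(n+1)}}{40}.$$

By (3), the products $\prod_k\varepsilon_{s_k}$ sum to at most $2^{n+1}$ over all choices of early rounds. We can therefore fix $s_1,\dots,s_{n+1}$ so that the weights

$$B_j\prod_{k=1}^{n+1}\frac{\mu_j(s_k,a_k,w_k)}{\varepsilon_{s_k}},\tag{6}$$

taken over all nodes and all good sequences with these rounds, have total $W\ge W_0$. The rounds are distinct because $s\in I_s$, and by symmetry we may take them to be increasing. From now on, the subscript $k$ on $P,K,D,y,\varepsilon$ abbreviates $s_k$. Let $\pi$ be the probability law obtained by dividing (6) by $W$.

*Step 3: Later stations confine earlier outcomes.* Let $\mathcal N_l$ be the set of stations $a$ with $P_k(K_k(a))\le\Lambda\varepsilon_k$ for all $k<l$. We claim that on the support of $\pi$,

$$a_l\in\mathcal N_l\quad\text{and}\quad w_k\in K_k(j)\subseteq K_k(a_l)\quad\text{for all }k<l.\tag{7}$$

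The second statement holds because $y_k(a_k,j,w_k)>0$ and $j\in N(a_l)$.

For the first, $D_l(a_l)>0$, so $a_l$ receives demand in some round $t\in I_{s_l}$. Since $s_k<s_l$ and $s_k\notin I_{s_l}$, we have $s_k<t$. By (R2), $N(a_l)\subseteq A_{s_k-1}$. Thus $P_k(K_k(a_l))=\kappa_{s_k}(a_l)\le\Lambda\varepsilon_k$.

*Step 4: An upper bound on relative entropy.* Let $f_l$ be the density of $(w_1,\dots,w_l)$ under $\pi$ with respect to $P_1\times\dots\times P_l$, with $f_0=1$. Define the potential $\Phi_l=E_\pi[\ln f_l]$.

To bound $f_l$, we sum (6) over the other variables, keeping only the restriction $a_l\in\mathcal N_l$.

- For $k>l$, factor $k$ sums to at most 1 over $(a_k,w_k)$.
- For $k<l$, by (4) and $j\in N(a_l)$, factor $k$ sums over $a_k$ to at most $P_k(w_k)\mathbf 1[w_k\in K_k(a_l)]/\varepsilon_k$.
- By (4), $B_j$ times factor $l$ then sums over $j$ to at most $P_l(w_l)D_l(a_l)/\varepsilon_l$.

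Consequently,

$$f_l(w_1,\dots,w_l)\le h_l(w_1,\dots,w_{l-1}):=\frac1{W\varepsilon_l}\sum_{a\in\mathcal N_l}D_l(a)\prod_{k<l}\frac{\mathbf 1[w_k\in K_k(a)]}{\varepsilon_k}.$$

The function $h_l$ does not depend on $w_l$. By (4) and the definition of $\mathcal N_l$, its mean under $P_1\times\dots\times P_{l-1}$ is at most $18\eta\Lambda^{l-1}/(W\varepsilon_l)$. Jensen's inequality gives

$$\Phi_l-\Phi_{l-1}\le\ln E_\pi\!\left[\frac{h_l}{f_{l-1}}\right]\le\ln\frac{18\eta\,\Lambda^{l-1}}{W\varepsilon_l}.\tag{8}$$

*Step 5: A lower bound on relative entropy.* By (7) with $l=n+1$, the vector $(w_1,\dots,w_n)$ always lies in

$$\bigcup_{a\in\mathcal N_{n+1}}K_1(a)\times\dots\times K_n(a).$$

This set has product measure at most $q\Lambda^n\prod_{k\le n}\varepsilon_k$. By Jensen's inequality again,

$$-\Phi_n\le\ln E_\pi[1/f_n]\le\ln\Big(q\Lambda^n\prod_{k\le n}\varepsilon_k\Big).\tag{9}$$

Add (8) for $l=1,\dots,n$ to (9). The potentials and the rates cancel, leaving

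$$0\le\ln q+n\ln\frac{18\eta}{W}+\frac{n(n+1)}2\ln\Lambda.$$

Since $W\ge W_0$, the lemma follows. □

**Theorem 3.** *Let $\lambda=\ln(1/\eta)$. As $\eta\to0$, the least number of stations in a network that supports an $\eta$-tight retirement input is $\exp(\Theta(\lambda^2/\ln\lambda))$.*

**Proof.** For the upper bound, use Section 4 with $T=r-1$ and the least admissible $r\ge2/\eta$, and apply (2).

For the lower bound, we may assume $\ln q\le\lambda^2$. Take $n=\lfloor\lambda/(4\ln\lambda)\rfloor$. For small $\eta$, Lemma 6 applies and $\Lambda\le\lambda^4$. Since $\ln(1/W_0)=O(n)$,

$$\ln q\ge n\lambda-2n(n+1)\ln\lambda-O(n^2)=\left(\frac18-o(1)\right)\frac{\lambda^2}{\ln\lambda}.\qquad\square$$

### 5.4 Discussions

The results have three limitations.

- *Other Inputs.* Theorem 3 concerns tight retirement inputs only. Its proof relies on (R2), so it does not cover inputs that occasionally send tasks to a station containing a retired node. Whether some algorithm gains $\exp(-O(\sqrt{\ln q\ln\ln q}))$ over $1-1/e$ on every network remains open.
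- *Geometric Coverage.* Our stations cover subcubes with a few smaller subcubes removed. Theorems 1 and 2 make no claim about disks in the plane.
- *Constants.* The bounds are asymptotic, and we have not optimized the constants in the exponents.

## 6 CONCLUSION

We studied the value of a known coverage map in revenue-driven online task offloading. With arbitrary coverage sets, $(1/\eta)^{O(\ln(1/\eta)/\ln\ln(1/\eta))}$ base stations suffice to limit every online algorithm to a $1-1/e+\eta$ fraction of the optimal revenue, whereas the classical construction uses $2^{\Theta(1/\eta)}$. This quasi-polynomial size is optimal among tight retirement inputs, up to the constant in the exponent.

## REFERENCES

[1] Z. Ma, S. Zhang, Z. Chen, T. Han, Z. Qian, M. Xiao, N. Chen, J. Wu, and S. Lu, "Towards revenue-driven multi-user online task offloading in edge computing," *IEEE Trans. Parallel Distrib. Syst.*, 2022.

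[2] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. STOC*, 1990.

[3] U. Feige, "Tighter bounds for online bipartite matching," arXiv:1812.11774, 2018.

[4] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, "AdWords and generalized online matching," *J. ACM*, vol. 54, no. 5, 2007.

[5] W. Ma and D. Simchi-Levi, "Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios," *Oper. Res.*, vol. 68, no. 6, 2020.

[6] N. Buchbinder, K. Jain, and J. Naor, "Online primal-dual algorithms for maximizing ad-auctions revenue," in *Proc. ESA*, 2007.

[7] Y. Feng and R. Niazadeh, "Batching and optimal multi-stage bipartite allocations," arXiv:2211.16581, 2022.

[8] J. Feldman, A. Mehta, V. Mirrokni, and S. Muthukrishnan, "Online stochastic matching: Beating 1−1/e," in *Proc. FOCS*, 2009.

[9] Y. Feng, Z. G. Tang, K. Wang, and X. Wu, "Online matching in convex bipartite graphs," arXiv:2609.05057, 2026.

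[10] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, no. 2, 1994.

[11] R. Raz, O. Reingold, and S. Vadhan, "Extracting all the randomness and reducing the error in Trevisan's extractors," *J. Comput. Syst. Sci.*, vol. 65, no. 1, 2002.

[12] M. Kapralov, "Better bounds for matchings in the streaming model," in *Proc. SODA*, 2013.
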